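# Counting the unstable modes of a weakly heterogeneous Izhikevich network with spike-triggered adaptation and synaptic delay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear stability of asynchronous firing in an infinite, noise-free network of Izhikevich neurons. The network has conductance-based synapses, infinite peak and reset values, and Lorentzian input currents of half-width $\Delta$. Chen and Campbell found that a mean-field model of this network behaves regularly as $\Delta\to0$. We prove that the network itself does not.

Suppose that adaptation is purely spike-triggered ($b=0$) and that all links have the same delay $D\ge0$. For identical neurons, every asynchronous firing state has infinitely many unstable characteristic roots. This holds for all positive coupling and adaptation strengths, every reversal potential and every delay. If the state is not at a fold, the number of unstable roots as $\Delta\to0$ is asymptotic to an explicit positive multiple of $\Delta^{-1/3}$. The multiple depends on whether the delay is commensurate with the firing period. In the mean-field model this number stays bounded and can be zero.

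For shifted gamma distributions of delays with shape $\beta$, the exponent becomes $1/(3+\beta)$, with a constant that may vanish. The instability for identical neurons with a single delay extends to $b<0$ when the firing orbit of an individual neuron is linearly attracting.

**Keywords:** Izhikevich neuron, Synaptic delay, Weak heterogeneity, Mean field, Asynchronous state, Spectral asymptotics

## 1. Introduction

Collective rhythms in large neural networks are usually located by asking where asynchronous firing loses stability. For quadratic integrate-and-fire (QIF) neurons with Lorentzian input currents, the Ott–Antonsen theory reduces this question to a few differential equations [1, 2]. The reduction survives synaptic delays, and the reduced models are often analysed with the heterogeneity set to zero [3, 4, 5].

Spike frequency adaptation gives each neuron a second variable. The usual closure replaces these variables by their population average [6, 7]. Chen and Campbell [8] used this closure for a delayed network of Izhikevich neurons. They found that the equilibria and, for sufficiently strong coupling, the Hopf curves of the reduced model change little as the half-width $\Delta$ tends to zero. They inferred that the reduced model with $\Delta=0$ describes a network with very weak heterogeneity. This is plausible, since nearly identical neurons should have nearly identical adaptation currents [7].

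In this paper we determine how far that conclusion extends to stability. We linearize the infinite network without any closure. For spike-triggered adaptation, a single delay and a firing state that is not at a fold, the number of unstable roots is

$$
(2\Theta+o(1))\left(\frac{g_{\rm syn}s_{\rm jump}\,a\,\bar w\,T_0^2}{8\pi^3\Delta}\right)^{1/3},\qquad \tfrac14\le\Theta\le1 .
$$

Here $T_0$ is the firing period, $\bar w$ is a weighted mean of the adaptation current, and $\Theta$ depends only on $D/T_0$. Hence no refinement of the mean-field model whose number of unstable roots stays bounded can reproduce this limit.

The mechanism is that the adaptation current is larger just after a spike than just before it. This puts a corner in the neuron's phase response to a conductance. The corner gives the $n$th harmonic of the firing frequency a growth rate of order $n^{-2}$, while heterogeneity damps that harmonic at a rate of order $n\Delta$. The link between such singularities and high harmonics is known for one-variable neurons [9, 10, 11]. We compare with that work in Sec. 5.

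Sec. 2 describes the network, and Sec. 3 derives its characteristic equation. Sec. 4 locates and counts the unstable roots and compares them with those of the mean-field model. Sec. 5 discusses the results. Two technical proofs are given in the appendices.

## 2. Model description

We use the network of [8], with the constant external current absorbed into $\eta_k$:

$$
v_k'=v_k(v_k-\alpha)-w_k+\eta_k+S(t)(e_r-v_k),\qquad w_k'=a(bv_k-w_k). \tag{1}
$$

When $v_k$ reaches $+\infty$, it restarts from $-\infty$ and $w_k$ increases by $\kappa=w_{\rm jump}$. The currents have density

$$
\mathcal L(\eta)=\frac1\pi\frac{\Delta}{(\eta-\bar\eta)^2+\Delta^2},
$$

and $\Delta=0$ means that they all equal $\bar\eta$.

We work directly with a continuum of neurons, whose population firing rate is $r(t)$. The conductance $S=g_{\rm syn}s$ obeys

$$
\tau_sS'=-S+J\int_0^\infty r(t-\tau)h(\tau)\,d\tau,\qquad J=g_{\rm syn}\tau_ss_{\rm jump}. \tag{2}
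$$

We omit the cap $s\le1$ used in [8], which has no effect near a state with $s<1$. The delay distribution $h$ has Laplace transform

$$
H(\lambda)=e^{-\lambda D}(1+\theta\lambda)^{-\beta},\qquad D\ge0,\quad\beta\ge0,\quad\theta>0 .
$$

The case $\beta=0$ is the homogeneous delay on which [8] concentrates. The case $\beta>0$ is a gamma distribution shifted by $D$.

The parameters $a,\kappa,J,\tau_s$ are positive, while $\alpha,e_r,\bar\eta$ are arbitrary real numbers. **We take $b=0$ except in Sec. 4.4 and Appendix B.** This is the case in which $w_k$ remains finite during a spike [12]. All parameters other than $\Delta$ are fixed, and the constants $c,C$ and those in $O(\cdot)$ may depend on them.

## 3. Linear stability analysis

### 3.1. Asynchronous states

Drop the index $k$ and put $x=v-(\alpha+S)/2$. Then

$$
x'=x^2-w+\eta+m(S)-\tfrac12S',\qquad m(S)=e_rS-\tfrac14(\alpha+S)^2. \tag{3}
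$$

For constant $S$, let $\mu=\eta+m(S)$. The substitution $x=-\psi'/\psi$ gives $-\psi''+w\psi=\mu\psi$, and spikes are the zeros of $\psi$. Thus, between consecutive spikes, $\mu$ is the lowest Dirichlet eigenvalue of $-d^2/dt^2+w$.

We use the classical formula for the first variation of such an eigenvalue [13]. For a smooth potential $V$ on $[t_0,t_1]$ and an eigenfunction with $\int\psi^2=1$, the variation is

$$
\int_{t_0}^{t_1}\delta V\,\psi^2\,dt+\psi'(t_0)^2\,\delta t_0-\psi'(t_1)^2\,\delta t_1. \tag{4}
$$

A neuron firing with period $T$ has

$$
w(t)=\frac{\kappa e^{-at}}{1-q}\quad(0<t<T),\qquad q=e^{-aT}.
$$

Let $\mu(T)$ and $\psi$ be the lowest eigenvalue and normalized eigenfunction for this potential. Define

$$
p_0=\psi'(0)^2,\qquad p_1=\psi'(T)^2,\qquad \bar w=\int_0^Tw\psi^2\,dt,\qquad \rho=\frac{qp_0}{p_1}.
$$

Since $(\psi'^2+(\mu-w)\psi^2)'=aw\psi^2$, we have

$$
p_1-p_0=a\bar w>0. \tag{5}
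$$

In particular $0<\rho<q<1$. The sign in (5) will cause the instability.

Formula (4) gives

$$
\mu'(T)=-p_1-\frac{aq\bar w}{1-q}=-\frac{p_1(1-\rho)}{1-q}<0. \tag{6}
$$

Positivity of $w$ and the test function $\sin(\pi t/T)$ give

$$
\frac{\pi^2}{T^2}\le\mu(T)\le\frac{\pi^2}{T^2}+\frac{2\kappa}{aT}.
$$

Each $\mu>0$ therefore has exactly one firing period $T(\mu)$. The rate $f(\mu)=1/T(\mu)$ is real analytic, with $f'>0$ and $f\le\sqrt\mu/\pi$. Neurons with $\mu\le0$ are at rest, and we set $f=0$ for them.

In an *asynchronous state*, $S=Jr$ is constant and the firing neurons with each value of $\eta$ are uniformly distributed in phase. The rate satisfies

$$
r=\int f\big(\eta+m(Jr)\big)\mathcal L(\eta)\,d\eta. \tag{7}
$$

Fix a solution $r_0>0$ for $\Delta=0$, and write

$$
\mu_0=\bar\eta+m(Jr_0),\qquad T_0=1/r_0,\qquad \omega=2\pi/T_0 .
$$

Whenever $\Delta>0$, we assume that this state is *not at a fold*:

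$$
Jm'(Jr_0)f'(\mu_0)\ne1. \tag{8}
$$

For $\tilde\mu$ near $\mu_0$ and all real $\mu$, we have $|f(\mu)-f(\tilde\mu)|\le C|\mu-\tilde\mu|^{1/2}$. So heterogeneity changes the right side of (7) by $O(\Delta^{1/2})$ near $r_0$. By (8), Eq. (7) has solutions near $r_0$ for small $\Delta$, and each satisfies $r_\Delta=r_0+O(\Delta^{1/2})$. We choose any one of them and put $\mu_\Delta=\bar\eta+m(Jr_\Delta)$.

### 3.2. Characteristic equation

Add an infinitesimal input $e^{\lambda t}$, with $\operatorname{Re}\lambda>0$, to (3). For a neuron firing at the times $jT$, we look for displacements $\delta t_j=\hat t\,e^{\lambda jT}$. Put

$$
\zeta=e^{-\lambda T},\qquad M=\int_0^Te^{-\lambda(T-t)}\psi(t)^2\,dt .
$$

Between $t_0$ and $t_1$ we have $w=\kappa\sum_{j\le0}e^{-a(t-t_j)}$, so that

$$
\delta w=a\hat t\,w\,\frac{1-q}{1-q\zeta}.
$$

The eigenvalue must remain equal to $\mu$. Using (4) with $\delta V=\delta w-e^{\lambda t}$, and then (5), we get

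$$
\hat t\left[\frac{(p_1-p_0)(1-q)}{1-q\zeta}+p_0-\frac{p_1}{\zeta}\right]=\frac M\zeta .
$$

The bracket equals $-p_1(1-\zeta)(1-\rho\zeta)/[\zeta(1-q\zeta)]$.

By time translation, a spike due at any time $t$ is displaced by $\hat te^{\lambda t}$. The rate of a uniformly phased population therefore changes by $-\lambda\hat te^{\lambda t}/T=\chi e^{\lambda t}$, where

$$
\chi(\lambda,T)=\frac{\lambda M\,(1-q\zeta)}{Tp_1(1-\zeta)(1-\rho\zeta)}. \tag{9}
$$

By (6), $\chi(0,T)=f'(\mu(T))$. As a check, setting $\kappa=0$ reduces (9) to the QIF response $2f/(\lambda^2+4\pi^2f^2)$, which has just two poles.

Resting neurons emit no spikes under an infinitesimal input. Closing the loop with (2) and (3) gives the characteristic equation

$$
\Lambda(\lambda):=1-F(\lambda)X(\lambda)=0, \tag{10}
$$

where

$$
F(\lambda)=J\,\frac{m'(Jr_\Delta)-\lambda/2}{1+\tau_s\lambda}\,H(\lambda),\qquad
X(\lambda)=\frac1\pi\int_0^\infty\frac{\Delta\,\chi(\lambda,T(\mu))}{(\mu-\mu_\Delta)^2+\Delta^2}\,d\mu .
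$$

For $\Delta=0$ we have $X=\chi(\lambda,T_0)$.

A root of (10) with positive real part gives an exponentially growing solution of the linearized network. We call such a root *unstable*. We write $U(\Delta)$ for the number of unstable roots, counted with multiplicity.

For every $\Delta>0$, the Lorentzian contains arbitrarily slow and arbitrarily fast neurons, and their resonances fill the imaginary axis. The following lemma, proved in Appendix A, controls them uniformly up to and across that axis.

**Lemma 1.** *The quantities in (9) extend holomorphically to complex $T$ near $T_0$. Assume (8), and put $T_\Delta=T(\mu_\Delta+i\Delta)$. There is $\gamma>0$ such that, for all small $\Delta>0$, the function $X$ is holomorphic in $\operatorname{Re}\lambda>0$ and continues meromorphically to the sector*

$$
\Omega=\{\lambda\ne0:\ -\gamma<\arg\lambda<(\pi+\gamma)/2\}.
$$

*In this sector*

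$$
X(\lambda)=\chi(\lambda,T_\Delta)+R(\lambda),
$$

*where $R$ is holomorphic and $|R|\le C\Delta$.*

We put $\omega_\Delta=2\pi/T_\Delta=2\pi f(\mu_\Delta+i\Delta)$. Taylor expansion gives

$$
\omega_\Delta=\omega+O(\Delta^{1/2}),\qquad \operatorname{Im}\omega_\Delta=2\pi f'(\mu_0)\Delta\,\big(1+O(\Delta^{1/2})\big). \tag{11}
$$

## 4. Unstable modes of the network

From now on $\bar w$ is evaluated at $T_0$. Define the positive constant

$$
B=\frac{Ja\bar w f'(\mu_0)}{\tau_s\,\omega^2(\theta\omega)^\beta}.
$$

### 4.1. High harmonics and identical neurons

**Lemma 2.** *Let $\Delta=0$, or assume (8) and let $\Delta>0$ be small. There are positive constants $\varepsilon,n_0,R_0$, independent of $\Delta$, with the following properties.*

*(i) If $n\ge n_0$ and $n\operatorname{Im}\omega_\Delta\le\varepsilon$, the continuation of $\Lambda$ has exactly one root in the disc $|\lambda-in\omega_\Delta|<\varepsilon$. This root is simple and equals*

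$$
\lambda_n=in\omega_\Delta+\frac{B}{n^{2+\beta}}\,e^{-i(n\omega_\Delta D+\beta\pi/2)}\Big(1+O\big(n^{-1}+\Delta^{1/2}\big)\Big). \tag{12}
$$

*(ii) Every unstable root with $\operatorname{Im}\lambda\ge0$ and $|\lambda|>R_0$ is one of these.*

**Proof.** The function $\psi^2$ and its first derivative vanish at both endpoints. Its second derivative equals $2p_0$ at $0$ and $2p_1$ at $T$. Four integrations by parts give

$$
M=\frac{2(p_1-p_0\zeta)}{\lambda^3}+O(|\lambda|^{-4}). \tag{13}
$$

This is uniform for complex $T$ near $T_0$, $|\lambda|\ge1$ and $\operatorname{Re}(\lambda T)\ge-1$.

Choose $\varepsilon<\omega/4$ so small that $2\varepsilon T_0<1$, that $\rho(T_0)e^{2\varepsilon T_0}<1$, and that $F$ is bounded and holomorphic in $\operatorname{Re}\lambda\ge-2\varepsilon$. In that half-plane,

$$
F(\lambda)=-\frac{J}{2\tau_s}(\theta\lambda)^{-\beta}e^{-\lambda D}\big(1+O(|\lambda|^{-1})\big). \tag{14}
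$$

For large $n_0$, the discs in (i) lie in this half-plane and in $\Omega$.

On such a disc put $z=\lambda-in\omega_\Delta$, so that $\zeta=e^{-zT_\Delta}$. Equations (9), (13), (5) and (6) give

$$
z\chi(\lambda,T_\Delta)=-\frac{2a\bar wf'(\mu_0)}{n^2\omega^2}\Big(1+O\big(|z|+n^{-1}+\Delta^{1/2}\big)\Big).
$$

Combining this with (14) and Lemma 1, we obtain

$$
z\Lambda=z\big(1+O(\Delta)\big)-\frac{B}{n^{2+\beta}}\,e^{-i(n\omega_\Delta D+\beta\pi/2)}\Big(1+O\big(|z|+n^{-1}+\Delta^{1/2}\big)\Big). \tag{15}
$$

The left side is holomorphic in the disc, and the exponential has modulus at most $e^{\varepsilon D}$. Rouché's theorem on $|z|=\varepsilon$ gives exactly one zero. By (15) this zero is $O(n^{-2})$, and substituting that bound back into (15) gives (12). The zero is not $z=0$, so it is a root of $\Lambda$. This proves (i).

In the closed first quadrant we have $\operatorname{Re}(\lambda T_\Delta)\ge0$, because $\operatorname{Im}T_\Delta\le0$. For $|\lambda|\ge1$, Eq. (13) then gives

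$$
|FX|\le\frac{C}{|\lambda|^2|1-\zeta|}+C\Delta .
$$

An unstable root there must have $|1-\zeta|\le C|\lambda|^{-2}$. If $|\lambda|>R_0$ with $R_0$ large, the root lies within $\varepsilon$ of $in\omega_\Delta$ for some $n\ge n_0$. Its real part is positive, so $n\operatorname{Im}\omega_\Delta\le\varepsilon$. This proves (ii). ∎

**Theorem 1.** *Let $b=0$, let the neurons be identical, and let the delay $D\ge0$ be homogeneous. Then every asynchronous state with positive firing rate has infinitely many unstable roots.*

**Proof.** With $\Delta=\beta=0$, Eq. (12) gives

$$
\operatorname{Re}\lambda_n=Bn^{-2}\big(\cos(n\omega D)+O(n^{-1})\big).
$$

Whatever the value of $\omega D$, there are infinitely many $n$ with $\cos(n\omega D)\ge\frac12$. ∎

The reversal potential does not appear in the leading term of (14). This is why excitation and inhibition lead to the same conclusion.

### 4.2. Weakly heterogeneous neurons

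Put $\varphi_n=n\omega D+\beta\pi/2$ and $x_+=\max(x,0)$. Define

$$
n_\Delta=\left(\frac{B}{2\pi f'(\mu_0)\Delta}\right)^{1/(3+\beta)},\qquad
\Theta=\lim_{l\to\infty}\frac1l\sum_{n=1}^{l}(\cos\varphi_n)_+^{1/(3+\beta)} .
$$

The limit exists. Indeed, $\varphi_n$ is periodic modulo $2\pi$ if $D/T_0$ is rational, and equidistributed otherwise.

**Theorem 2.** *Let $b=0$, and let $r_0>0$ be an asynchronous state of the identical network that satisfies (8). Then*

$$
U(\Delta)=(2\Theta+o(1))\,n_\Delta\qquad(\Delta\to0). \tag{16}
$$

*For a homogeneous delay ($\beta=0$), we have $\frac14\le\Theta\le1$ for every $D\ge0$. In that case*

$$
\Theta=\begin{cases}\dfrac1d\displaystyle\sum_{j=0}^{d-1}\Big(\cos\frac{2\pi j}{d}\Big)_+^{1/3}, & D/T_0\text{ rational with reduced denominator }d,\\[3ex]
\dfrac{\Gamma(2/3)}{2\sqrt\pi\,\Gamma(7/6)}\approx0.412, & D/T_0\text{ irrational}.\end{cases}
$$

**Proof.** Nonreal roots come in conjugate pairs, so we work in the first quadrant.

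*Low frequencies.* The function $\chi$ is jointly holomorphic near $(0,T_0)$, and $\chi(0,T_0)=f'(\mu_0)$. By (8) and Lemma 1, there is $\delta_0>0$ such that no unstable root has $|\lambda|\le\delta_0$ when $\Delta$ is small.

Next consider the quarter annulus $\delta_0\le|\lambda|\le R_0$, $0\le\arg\lambda\le\pi/2$. By Lemma 1, the function $(1-e^{-\lambda T_\Delta})\Lambda$ is holomorphic on a fixed neighbourhood of this set. It converges uniformly there to its counterpart for $\Delta=0$. The limit is not identically zero, since for $\Delta=0$ we have $\Lambda\to1$ along the positive real axis. Hurwitz's theorem bounds the number of roots in the quarter annulus independently of $\Delta$.

Lemma 2 now gives

$$
U(\Delta)=2\,\#\{n:\operatorname{Re}\lambda_n>0\}+O(1). \tag{17}
$$

*High frequencies.* By (11) and (12), $\operatorname{Re}\lambda_n>0$ requires $n\le Cn_\Delta$. In this range

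$$
n|\omega_\Delta-\omega|=O(\Delta^{1/6}),
$$

so the condition $n\operatorname{Im}\omega_\Delta\le\varepsilon$ holds automatically. Fix $\delta>0$. Uniformly for $\delta n_\Delta\le n\le Cn_\Delta$, we have

$$
\operatorname{Re}\lambda_n=\frac{B}{n^{2+\beta}}\left[\cos\varphi_n-\Big(\frac n{n_\Delta}\Big)^{3+\beta}+o(1)\right].
$$

Give each point $(n/n_\Delta,\ \varphi_n\bmod2\pi)$ the mass $1/n_\Delta$. These measures converge locally to the product of Lebesgue measure on $(0,\infty)$ and the limiting distribution of $\varphi_n$. For this product, the curve $x^{3+\beta}=\cos\varphi$ has measure zero and the region $x^{3+\beta}<\cos\varphi$ has measure $\Theta$. The omitted indices number at most $\delta n_\Delta$. Letting first $\Delta\to0$ and then $\delta\to0$ in (17) proves (16).

*The constant.* For $\beta=0$, the two formulas follow by averaging over $d$ equally spaced angles or over the circle. On $[-1,1]$ we have $x_+^{1/3}\ge(x+x^2)/2$. The mean of $\cos(n\omega D)$ is $0$ or $1$, and the mean of its square is $\frac12$ or $1$. Hence $\Theta\ge\frac14$. The bound $\Theta\le1$ is immediate. ∎

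For $d=1,2,3,4$ the values of $\Theta$ are $1,\frac12,\frac13,\frac14$, so both bounds are attained.

Distributing the delays slows the divergence and sometimes removes it. If $2D/T_0$ is not an integer, the limiting angles meet every open half circle, so $\Theta>0$ for every $\beta$. If instead $D=0$ and $\cos(\beta\pi/2)<0$, then (12) and (17) show that $U(\Delta)$ stays bounded.

### 4.3. Comparison with the mean-field model

The characteristic equation of the mean-field model is $P(\lambda)+Q(\lambda)H(\lambda)=0$, where $P$ and $Q$ are polynomials of degrees four and two [8, Sec. 3]. Along a branch of equilibria whose rate has a positive limit, their coefficients converge as $\Delta\to0$. Unstable roots satisfy $|P|\le|Q|$ and so lie in a fixed disc. By Hurwitz's theorem their number stays bounded.

This number can be zero. Take the excitatory values in [8, Table 1]:

$$
\alpha=0.6215,\quad \tau_s=2.6,\quad a=0.0077,\quad \kappa=0.0189,\quad g_{\rm syn}=s_{\rm jump}=1.2308,\quad e_r=1 .
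$$

Set $b=0$ and $\bar\eta=0.25$. For $\Delta=D=\beta=0$, the mean-field firing equilibrium has rate $0.1155$, and

$$
P+Q=\sum_jc_j\lambda^j\approx2.6\lambda^4+1.02\lambda^3+1.83\lambda^2+0.132\lambda+0.0052 .
$$

The coefficients are positive. The Routh–Hurwitz condition $c_3c_2c_1>c_4c_1^2+c_3^2c_0$ holds, its two sides being about $0.25$ and $0.05$. This equilibrium is therefore stable for all small $\Delta$ and $D$ and all $\bar\eta$ near $0.25$.

The identical network also has a firing state here, because $\bar\eta>\alpha^2/4$ and $m$ is bounded above. The bounds $m\le e_r^2-\alpha e_r$ and $f\le\sqrt\mu/\pi$ show that this state has $s<1$. Folds are the critical points of the nonconstant analytic function $r\mapsto\mu(1/r)-m(Jr)$, so they occur for at most countably many $\bar\eta$. For every other $\bar\eta$ near $0.25$ and every small $D$, the network has at least $(\frac12-o(1))n_\Delta$ unstable roots, while the mean-field model has none.

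The difference also appears in the bifurcation diagram. As in [8], call $(D,\nu)$ with $\nu>0$ a *potential Hopf point* if $i\nu$ is a characteristic root for the homogeneous delay $D$. In the mean-field model, $|P(i\nu)|=|Q(i\nu)|$ has at most four positive solutions, and they stay bounded. Also, $Q$ has only real zeros when $b=0$. A fixed interval of delays therefore contains a bounded number of such points as $\Delta\to0$.

**Corollary.** *Under the assumptions of Theorem 2 with $\beta=0$, fix $0\le D_1<D_2$. The number of potential Hopf points of the network with $D_1\le D\le D_2$ is at least*

$$
(1-o(1))\,\frac{D_2-D_1}{T_0}\,n_\Delta^2 ,
$$

*a quantity of order $\Delta^{-2/3}$.*

**Proof.** Neither the asynchronous state nor $|F(i\nu)X(i\nu)|$ depends on $D$. Fix $\delta>0$ and let $\delta n_\Delta\le n\le(1-\delta)n_\Delta$. By (15), this modulus equals $(n_\Delta/n)^3+o(1)>1$ at $\nu=n\operatorname{Re}\omega_\Delta$. It tends to zero at $\nu=n\operatorname{Re}\omega_\Delta\pm\varepsilon/2$.

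So the modulus equals one at two or more frequencies near $n\omega$. Each of them solves (10) at delays spaced by $2\pi/\nu=(1+o(1))T_0/n$. Sum over $n$ and let $\delta\to0$. ∎

### 4.4. Subthreshold adaptation

The parameter set of [8] has a small negative value of $b$. For $b\ne0$, the variable $w$ diverges logarithmically at each spike. The symmetric limit $v_{\rm peak}=-v_{\rm reset}\to\infty$ still defines a flow, which is described in Appendix B. The next result is proved there.

**Theorem 3.** *Let $b\le0$, let the neurons be identical, and let the delay $D\ge0$ be homogeneous. Consider an asynchronous state on an orbit with one spike per period $2\pi/\omega$. Assume that the spike-to-spike map at constant conductance has multiplier $\rho$ with $|\rho|<1$. Then the characteristic equation has roots*

$$
\lambda_n=in\omega+\frac{JaA}{4\pi^2\tau_s(1-\rho)}\,\frac{\kappa-i\pi ab+o(1)}{n^2}\,e^{-in\omega D}\qquad(n\to\infty),
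$$

*where $A>0$ is the derivative of the next interspike interval with respect to the adaptation added at a spike. Infinitely many of these roots are unstable.*

For $b=0$, Eq. (4) gives $A=\bar w(1-q)/(\kappa p_1)$. The formula then agrees with (12), which was derived by a different method.

## 5. Discussion

The regular behaviour found in [8] as $\Delta\to0$ belongs to the reduced model and does not carry over to the stability of the network. For $b=0$, a single delay and a firing state away from a fold, the rate of the asynchronous state does converge. However, its number of unstable roots grows like $\Delta^{-1/3}$.

Two features that [8] adds to the earlier delayed QIF models are responsible. Without adaptation, $p_0=p_1$ and (9) has no poles at the higher harmonics. With a current-based synapse, the term $S'/2$ is absent from (3) and $F$ gains a factor $1/\lambda$. The leading displacement of $\lambda_n$ is then purely imaginary at zero delay.

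The closest earlier work concerns one-variable neurons. Abbott and van Vreeswijk [9] derived the spectrum of the asynchronous state of identical pulse-coupled oscillators. Calamai, Politi and Torcini [10] and Olmi, Politi and Torcini [11] related the decay and sign of its short-wavelength part to discontinuities of the model. Lemma 2 follows that idea. Gerstner [14] described instabilities at high harmonics in networks with delay and little noise, and Neltner et al. [15] studied how heterogeneity opposes synchrony.

For adapting neurons, synchrony and clustering were studied in [16, 17], linearized spike-time maps in [18], and phase response curves in [19, 20]. Pietras, Clusella and Montbrió [21] discussed what is lost by averaging the adaptation variables, and obtained an exact reduction for a different adaptation law. Evaluation at the pole of the Lorentzian, as in Lemma 1, comes from [1, 2].

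The present paper adds two things to this work. The sign of the high-harmonic growth is fixed by (5) at every coupling strength and reversal potential. In addition, the count (16) covers the whole right half-plane and the full Lorentzian, with no weak-coupling approximation.

The results have three limitations.

1. They concern the linearized, noise-free, infinite network. They do not identify the attractor that replaces asynchronous firing.
2. The count for $\Delta>0$ is proved only for $b=0$.
3. The divergence is slow. For the example in Sec. 4.3, the approximations $a\bar w\approx\kappa/T_0$ and $T_0\approx8.7$ give $n_\Delta\approx(10^{-3}/\Delta)^{1/3}$. This is about $2$ at $\Delta=10^{-4}$ and below $1$ at $\Delta=0.01$. The results therefore do not conflict with the diagrams in [8] for moderate heterogeneity.

## Appendix A. Proof of Lemma 1

We continue the firing orbit to complex periods and rotate the contour of integration.

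**Step 1. The rescaled problem.** For $|\arg T|\le\pi/4$ and $0\le\sigma\le1$, put $V(\sigma)=T^2\kappa e^{-aT\sigma}/(1-q)$. Let $Y$ solve

$$
Y''=(V-E)Y,\qquad Y(0)=0,\qquad Y'(0)=1 .
$$

It is holomorphic in $(E,T)$. For real $T$, the smallest zero of $E\mapsto Y(1)$ is $T^2\mu(T)$, and this zero is simple.

Since $|1-q|\ge c\min(1,|T|)$, the integral $\int_0^1\sigma|V|\,d\sigma$ is bounded uniformly in $T$. We have

$$
Y(\sigma)=\sigma+\int_0^\sigma(\sigma-u)\big(V(u)-E\big)Y(u)\,du .
$$

For bounded $E$, Gronwall's inequality applied to $|Y|/\sigma$ therefore gives

$$
|Y(\sigma)|\le C\sigma,\qquad |Y'(\sigma)|\le C. \tag{A.1}
$$

**Step 2. Small and large periods.** We claim that, as $T\to0$ or $T\to\infty$ in this sector,

$$
Y(\sigma)\to c_*\frac{\sin(\sqrt E\,\sigma)}{\sqrt E},\qquad Y'(1)\to c_*\cos\sqrt E, \tag{A.2}
$$

uniformly for $\sigma\in[0,1]$ and $|E-\pi^2|\le1$, with a constant $c_*\ge1$. As $T\to0$ this holds with $c_*=1$, because $V=O(|T|)$.

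For large $T$, define

$$
W(\sigma)=\sum_{l\ge0}\frac1{(l!)^2}\left(\frac{V(\sigma)}{a^2T^2}\right)^l .
$$

Since $V'=-aTV$, we have $W''=VW$. Moreover,

$$
|W-1|+\sigma|W'|\le Ce^{-c|T|\sigma},\qquad W(0)\to c_*:=\sum_{l\ge0}\frac{(\kappa/a^2)^l}{(l!)^2}.
$$

Integrating $(Y'W-YW')'=-EYW$ and using (A.1), we get

$$
Y'(\sigma)=W(0)-E\int_0^\sigma Y\,du+O\big(e^{-c|T|\sigma}+|T|^{-1}\big).
$$

The error is $O(|T|^{-1})$ both in $L^1(0,1)$ and at $\sigma=1$. Variation of constants gives (A.2).

**Step 3. Continuation to a sector.** By (A.2) and Rouché's theorem, for small or large $|T|$ the function $Y(1)$ has exactly one zero $E(T)$ in $|E-\pi^2|<1$. This zero is holomorphic in $T$ and tends to $\pi^2$. For real $T$ it is the lowest eigenvalue, since all eigenvalues are real and at least $\pi^2$. Near the remaining compact part of the positive axis, the lowest eigenvalue continues by the implicit function theorem.

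Hence $E(T)$ is bounded and holomorphic on a sector $\Sigma=\{|\arg T|\le\gamma\}$, for some $0<\gamma\le\pi/8$. From now on take $E=E(T)$. By (A.2) and compactness, after decreasing $\gamma$, both $\int_0^1Y^2$ and $Y'(1)$ are bounded away from zero on $\Sigma$. The required extensions are

$$
\mu=\frac E{T^2},\qquad p_1=\frac{Y'(1)^2}{T^3\int_0^1Y^2},\qquad \rho=\frac q{Y'(1)^2},\qquad M=\frac{\int_0^1e^{-\lambda T(1-\sigma)}Y^2\,d\sigma}{\int_0^1Y^2\,d\sigma}.
$$

Identity (6) persists by analytic continuation.

Now $\mu$ tends to $\infty$ and to $0$ at the two ends of $\Sigma$, and $\mu'<0$ on the real axis. After decreasing $\gamma$ again, $T_0$ is the only solution of $\mu(T)=\mu_0$ in $\Sigma$.

**Step 4. A uniform bound.** The computation that gave (5) also gives

$$
Y'(1)^2-1=aT\int_0^1VY^2\,d\sigma .
$$

Hence $\rho=1-aT+O(T^2)$ as $T\to0$. Also $\rho\to0$ as $T\to\infty$, and $0<\rho<1$ for real $T$. For small enough $\gamma$, the quantities $|1-q|$, $|1-\rho|$ and $1-|\rho|$ are therefore all comparable to $\min(1,|T|)$ on $\Sigma$. Consequently, for $|\zeta|\le1$,

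$$
\left|\frac{1-\rho}{1-q}\right|\le C,\qquad \left|\frac{1-q\zeta}{1-\rho\zeta}\right|\le1+\frac{|q-\rho|}{1-|\rho|}\le C .
$$

Suppose that $|\arg(\lambda T)|\le\pi/2-\gamma'$ for a fixed $\gamma'>0$. Then $|1-\zeta|\ge c\min(1,|\lambda T|)$. One integration by parts and (A.1) give $|M|\le C/(1+|\lambda T|)$. By (6) and (9),

$$
|\chi(\lambda,T)\mu'(T)|=\left|\frac{\lambda M}{T(1-\zeta)}\cdot\frac{1-\rho}{1-q}\cdot\frac{1-q\zeta}{1-\rho\zeta}\right|\le\frac C{|T|^2}. \tag{A.3}
$$

**Step 5. Rotation of the contour.** Write

$$
X(\lambda)=-\int_0^\infty\chi(\lambda,T)\,\mu'(T)\,\ell(T)\,dT,\qquad \ell(T)=\frac1\pi\frac{\Delta}{(\mu(T)-\mu_\Delta)^2+\Delta^2}.
$$

Outside any fixed neighbourhood of $T_0$ in $\Sigma$, Step 3 gives, for small $\Delta$,

$$
|\ell(T)|\le C\Delta\min(1,|T|^4). \tag{A.4}
$$

By (A.3) and (A.4), the integral converges locally uniformly in $\operatorname{Re}\lambda>0$ and is holomorphic there.

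Take $\lambda>0$ and rotate the contour to the ray $\arg T=-\gamma$. The arcs at zero and infinity contribute nothing, by (A.3) and (A.4). The only poles of $\ell$ in $\Sigma$ are $T(\mu_\Delta\pm i\Delta)$. Since $\mu'(T_0)<0$, the one below the real axis is $T_\Delta$. The residue of $\mu'\ell$ there is $1/(2\pi i)$. Thus

$$
X(\lambda)=\chi(\lambda,T_\Delta)+R(\lambda),\qquad R(\lambda)=-\int_{\arg T=-\gamma}\chi(\lambda,T)\,\mu'(T)\,\ell(T)\,dT .
$$

For $\lambda\in\Omega$ and $T$ on this ray, we have $|\arg(\lambda T)|\le(\pi-\gamma)/2$. So $R$ is holomorphic in $\Omega$, and

$$
|R(\lambda)|\le C\Delta\int_0^\infty\min(t^2,t^{-2})\,dt .
$$

The identity theorem completes the proof. ∎

## Appendix B. Proof of Theorem 3

**Step 1. Passage through a spike.** Near a spike put $\xi=-1/v$ and $y=w+ab\log|\xi|$. Then (1) becomes

$$
\begin{aligned}
\xi'&=1+(\alpha+S)\xi+(\eta+e_rS-w)\xi^2,\\
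y'&=-aw+ab(\alpha+S)+ab(\eta+e_rS-w)\xi ,
\end{aligned} \tag{B.1}
$$

where $w=y-ab\log|\xi|$. A symmetric reset reverses the sign of $\xi$ and adds $\kappa$ to $y$. In the limit of infinite peak, $\xi$ crosses zero and $y$ jumps by $\kappa$ at the crossing.

Take $\xi$ as the independent variable. For smooth $S$, the equations for $(t,y)$ are smooth in the unknowns and have only integrable logarithmic singularities in $\xi$. The passage through a spike is therefore well defined and differentiable with respect to the data and to $S$.

Let $T=2\pi/\omega$, and let $y_j$ be the value of $y$ just after the $j$th spike. The linearized spike-to-spike map has the form

$$
\begin{aligned}
\delta t_{j+1}&=\delta t_j+A\,\delta y_j+\int_0^Tk_1(t)\,\delta S(jT+t)\,dt,\\
\delta y_{j+1}&=\rho\,\delta y_j+\int_0^Tk_2(t)\,\delta S(jT+t)\,dt,
\end{aligned} \tag{B.2}
$$

with $k_1,k_2\in L^1(0,T)$.

**Step 2. The sign of $A$.** Take $\delta t_0=0$, $\delta y_0=1$ and $\delta S=0$. Let $\Psi>0$ solve $\Psi'=-(2v-\alpha-S)\Psi$ on $(0,T)$. By (B.1), $\Psi$ is comparable to $\xi^2$ near both endpoints. The variations at fixed time satisfy

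$$
(\Psi\,\delta v)'=-\Psi\,\delta w,\qquad (e^{at}\delta w)'=ab\,e^{at}\delta v .
$$

Just after the spike, the variation of $t$ at fixed $\xi$ is $O(\xi^3)$. Hence $\Psi\,\delta v\to0$ and $\delta w\to1$ as $t\downarrow0$.

As long as $\delta w>0$, the first equation gives $\delta v<0$. Since $b\le0$, the second then shows that $e^{at}\delta w$ does not decrease. So $\delta w>0$ throughout, and $\Psi\,\delta v$ is negative and decreasing. Since $v'\sim\xi^{-2}$, it follows that

$$
A=\lim_{t\uparrow T}\left(-\frac{\delta v}{v'}\right)>0 .
$$

**Step 3. Reduction to the phase response.** Put $\hat k_l(\lambda)=\int_0^Tk_l(t)e^{\lambda t}dt$ and $\zeta=e^{-\lambda T}$. Solve (B.2) with $\delta S=e^{\lambda t}$ and close the loop as in Sec. 3.2. The characteristic equation becomes

$$
1-\zeta=G(\lambda):=-\frac{J\lambda e^{-\lambda D}}{T(1+\tau_s\lambda)}\,\zeta\left(\hat k_1+\frac{A\zeta\hat k_2}{1-\rho\zeta}\right),\qquad\zeta\ne1 .
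$$

By the Riemann–Lebesgue lemma, $G\to0$ uniformly on discs of small fixed radius about $in\omega$ as $n\to\infty$. By Cauchy's estimate, $G'\to0$ on smaller discs. Rouché's theorem and Taylor expansion then give a solution of $1-\zeta=G$ with

$$
\lambda_n-in\omega=(1+o(1))\,\frac{Je^{-in\omega D}}{\tau_sT^2}\int_0^TZ_S(t)e^{in\omega t}\,dt,\qquad Z_S=-k_1-\frac{Ak_2}{1-\rho}. \tag{B.3}
$$

By (B.2), $Z_S(t)$ is the eventual advance of the spikes caused by a unit impulse of conductance at time $t$. Thus $Z_S=(e_r-v)Z_v$, where $(Z_v,Z_w)$ is the gradient of the asymptotic phase, measured in units of time. Between spikes, the adjoint equation and its normalization give (compare [19, 20])

$$
Z_w'=Z_v+aZ_w,\qquad Z_vv'+Z_ww'=1 .
$$

The component $Z_w$ is the derivative of the phase with respect to $y$ at fixed $\xi$. So it is continuous through a spike, where by (B.2) it equals $-A/(1-\rho)$. Solving the normalization for $Z_v$ gives

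$$
Z_v=\frac{\xi^2+abZ_w\xi+aZ_w\xi^2w}{\xi'},\qquad Z_S=\frac{1+e_r\xi}{\xi'}\,\big(\xi+abZ_w+aZ_w\,\xi w\big). \tag{B.4}
$$

**Step 4. The singularity at the spike.** Extend all functions periodically, with a spike at $t=0$. Call a function *regular* if it is $C^1$ near $0$ and, for $t\ne0$, has a continuous second derivative of size $O(|\log|t||)$.

From (1) and (B.1), for $t\neq0$,

$$
\xi=t+O(t^2),\quad w=O(|\log|t||),\quad w'=-\frac{ab}t+O(|\log|t||),\quad w''=\frac{ab}{t^2}+O(|t|^{-1}).
$$

It follows that $\xi^2w$ is $C^1$, so $\xi''$ is continuous by (B.1). Differentiating once more shows that $\xi^2w$, $\xi$ and $\xi'$ are regular. The first formula in (B.4), together with $Z_w'=Z_v+aZ_w$, shows that $Z_w$ is $C^2$.

For the remaining factor $\xi w$, we have

$$
(\xi w)'=y-ab\log|t|-ab+o(1),\qquad (\xi w)''=-\frac{ab}t+O(|\log|t||).
$$

Since $y$ jumps by $\kappa$, the function $\xi w-(\kappa t_+-ab\,t\log|t|)$ is regular. By (B.4), so is

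$$
Z_S-aZ_w(0)\,\big(\kappa t_+-ab\,t\log|t|\big).
$$

As a distribution on the circle, with $-T/2<t\le T/2$, we therefore have

$$
Z_S''=aZ_w(0)\Big(\kappa\,\delta(t)-ab\,\mathrm{p.v.}\frac1t\Big)+\text{an integrable function}.
$$

The principal value of $\int_{-T/2}^{T/2}t^{-1}e^{in\omega t}dt$ tends to $i\pi$. Hence

$$
\int_0^TZ_S(t)e^{in\omega t}\,dt=\frac{aA}{1-\rho}\cdot\frac{\kappa-i\pi ab+o(1)}{n^2\omega^2}.
$$

Substitution in (B.3) gives the stated formula. In particular $\lambda_n\ne in\omega$ for large $n$, so $\lambda_n$ is a characteristic root.

Finally, $e^{-in\omega D}\to1$ along some sequence $n\to\infty$. Since $\kappa$, $A$ and $1-\rho$ are positive, $\operatorname{Re}\lambda_n>0$ for all large $n$ in this sequence. ∎
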